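# A COUNTING PROOF OF MULTIPLE ROBUSTNESS FOR NONPARAMETRIC MULTIPLE IMPUTATION WITH REGULAR WORKING MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Missing values can be imputed from respondents with similar fitted outcome and propensity scores. Chen and Haziza (2019) stated that their multiple imputation estimator of this type is consistent whenever one of several working models is correct. We give a short, elementary proof, based on counting points in discs, that is valid for any number of imputations. Besides their listed conditions, it needs non-collinear working models, as their own argument does, and a rate for the fitted scores. We verify this rate for smooth models under moment bounds and a nonsingular Jacobian. A counterexample shows that the theorem is false if the rate condition is omitted. A second one shows that their asymptotic normality theorem fails for large neighborhoods that their conditions permit.

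**Key words and phrases:** Bootstrap, missing data, multiple imputation, multiple robustness, nearest neighbors.

## 1. Introduction

When a study variable is missing for part of a sample, the respondent mean is generally biased. Multiple imputation (Rubin (1987)) completes the data several times and averages the resulting estimates. Its success depends on the model that generates the imputed values.

Long, Hsu and Li (2012) reduced this dependence by drawing each imputed value from respondents who are close in both a fitted outcome and a fitted propensity score. Chen and Haziza (2019), henceforth CH, allowed several candidates for each model and combined them following Duan and Yin (2017). Their main result, Theorem 1, is multiple robustness in the sense of Han and Wang (2013): one correct candidate suffices for consistency.

CH give an outline of a proof. It rests on the uniform convergence of neighborhood means and variances, for which they refer to Devroye and Wagner (1977) and Silverman (1978), and on the theory of Stone (1977). The outline replaces the bootstrap neighborhoods by those of the original sample. It also leaves aside the fact that the neighborhoods depend, through the fitted models, on the outcomes being averaged. We know of no complete proof for this estimator.

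The closest other results concern matching estimators without a bootstrap step. Antonelli et al. (2018) studied matching on two scores. Yang and Zhang (2020) obtained multiple robustness with a fixed number of matches, a convex support and Lipschitz regression functions, treating the estimated scores by Le Cam's third lemma. Zeng et al. (2026) extended double score matching to complex surveys. Lin, Ding and Han (2023) allowed a growing number of matches, and Cattaneo, Han and Lin (2023) did so for estimated matching variables, with a regression adjustment. Sharpnack (2019) studied the consistency of matching on observed covariates.

Our proof uses the fact that the score is two-dimensional. In the plane, a neighborhood of $H$ donors typically has a radius of order $(H/n)^{1/2}$, whereas a regular fit moves the scores by order $n^{-1/2}$. Fitting the models therefore changes only a vanishing fraction of the matches. One deterministic lemma makes this precise, however the fitted scores depend on the outcomes. No consistency theorem for nearest neighbors, empirical process theory or contiguity argument is needed.

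Several ingredients are borrowed. The balancing identity (B.1) is the one used by CH, and goes back to Rosenbaum and Rubin (1983) and Hansen (2008). Combining an approximation by continuous functions with a bound on the use of each observation is the strategy of Stone (1977); such counts are also central in Abadie and Imbens (2006). Ordering points along a space-filling curve follows Platzman and Bartholdi (1989). Our comparison of neighborhoods resembles the margin argument for plug-in classifiers (Audibert and Tsybakov (2007)).

We do not prove the theorem exactly as printed, because in that form it is false (Example 1). We add a rate condition, (C6), and make explicit the non-collinearity used by CH. Condition (C6) follows from standard assumptions for the root-$n$ expansion of the model parameters, an expansion that CH themselves invoke in their equation (C.4). The estimator, the range of $H$ and the conclusion are unchanged.

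Sections 2 and 3 describe the setting and the estimator. Section 4 states the results, and Section 5 gives the counterexamples. The conditions and proofs are in the Appendix, where part B contains the whole proof of the theorem.

## 2. Basic Setup

Let $(X_i,Y_i,R_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,R)$. The covariates $X$ are always observed, and $Y$ is observed only if $R=1$. The target is $\mu_0=E(Y)$. Write $m(X)=E(Y\mid X)$, and suppose that the data are missing at random:
$$
\Pr(R=1\mid X,Y)=p(X). \tag{2.1}
$$
The units in $s_m=\{i:R_i=0\}$ are called recipients.

The working models are $p^j(X;\alpha^j)$, $j\le J$, and $m^k(X;\beta^k)$, $k\le K$. A model is correct if it equals $p(X)$, respectively $m(X)$, at some parameter value. The models are fitted with the estimating functions
$$
\frac{R-p^j}{p^j(1-p^j)}\frac{\partial p^j}{\partial\alpha^j},
\qquad
R(Y-m^k)\frac{\partial m^k}{\partial\beta^k}. \tag{2.2}
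$$
Collect the parameters in $\theta$, the functions (2.2) in $\psi(\theta)$, and the two classes of models in the vectors $U_p(X;\theta)$ and $U_m(X;\theta)$. The estimator $\widehat\theta$ solves $\sum_i\psi_i(\theta)=0$.

## 3. Imputation Method

Let $\widehat\eta_p$ be a least squares coefficient of $R$ on $U_p(X;\widehat\theta)$. Let $\widehat\eta_m$ be one of $Y$ on $U_m(X;\widehat\theta)$ among the respondents. With $w(\eta)=(\eta_1^2,\eta_2^2,\ldots)^\top/|\eta|^2$, put
$$
Z_i=\left(w(\widehat\eta_m)^\top U_m(X_i;\widehat\theta),\;
w(\widehat\eta_p)^\top U_p(X_i;\widehat\theta)\right). \tag{3.1}
$$
Standardize each coordinate by its sample mean and standard deviation. Multiply the two coordinates by $\lambda^{1/2}$ and $(1-\lambda)^{1/2}$, and call the result $S_i$. The distance of CH is then the Euclidean distance. We use the divisor $n$ in the variances; the divisor $n-1$ gives the same neighborhoods.

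The following steps are carried out independently for $l=1,\ldots,L$. A prime marks a quantity in the current bootstrap sample.

**(Step 1).** Draw $n$ units with replacement, and repeat the whole fit on them to obtain scores $S'_1,\ldots,S'_n$. The draws $j$ with $R'_j=1$ are the donors.

**(Step 2).** For $i\in s_m$, let $N_i$ consist of the $H$ donors with the smallest values of $|S_i-S'_j|$, with ties broken in any way.

**(Step 3).** Independently for each $i\in s_m$, impute $Y'_j$, where $j$ is uniform on $N_i$. Let $\widehat\mu^{(l)}$ be the mean of the completed data.

The estimator is
$$
\widehat\mu_{MRM}=\frac1L\sum_{l=1}^L\widehat\mu^{(l)}. \tag{3.2}
$$
For definiteness, undefined scores are set to zero, and zero is imputed if there are fewer than $H$ donors.

## 4. Asymptotic Properties

Let $T_i$ be the population version of $S_i$, defined in Appendix A, and let $T'_j$ be its value for the $j$th bootstrap draw. The total squared error of the scores in the $l$th imputation is
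$$
\Delta^{(l)}=\sum_{i=1}^n|S_i-T_i|^2+\sum_{j=1}^n|S'_j-T'_j|^2. \tag{4.1}
$$
Condition (C6) requires $\bar\Delta=L^{-1}\sum_l\Delta^{(l)}$ to be $o_p(H)$.

**Theorem 1.** *Let $0<\lambda<1$, let the working models be non-collinear in the sense of Appendix A, and let* (C1)–(C6) *hold. If some model in either class is correct, then $\widehat\mu_{MRM}\to\mu_0$ in probability, for every sequence $L=L_n\ge1$.*

The proof is in Appendix B. The next result, proved in Appendix C, shows that (C6) places no further restriction on $H$ or $L$ for regular models.

**Proposition 1.** *Let* (C1)–(C5) *hold, and let the working models be non-collinear and regular in the sense of Appendix A. Then $\bar\Delta=O_p(1)$ for every sequence $L$. In particular,* (C6) *holds.*

**Remark 1.** Theorem 1 covers a fixed number of imputations, whereas the outline in CH lets $L\to\infty$. It requires no continuity of $E(Y\mid T)$ and no condition on the shape of the support. From (C5), we use only that the density and its support are bounded and that $\pi$ is bounded below.

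## 5. Two Counterexamples

Let $X=(A,V,W)$ have independent components, with $A$ and $V$ uniform on $[0,1]$ and $W$ uniform on $\{-1,1\}$. Take $\lambda=1/2$, $J=K=1$ and $p(X)=(1+V)/3$. We use the correct propensity model $\alpha+(1+V)/3$, $|\alpha|\le1/4$.

Both examples satisfy (C1)–(C5) and non-collinearity, and their conclusions hold for every sequence $L$. They are verified in Appendix D and play no part in the proof of Theorem 1.

**Example 1.** Let $\xi=A^{-2/5}$, $Y=A+\xi$ and $H=\lceil\log^2n\rceil$, and use the outcome model
$$
m^1(X;\beta)=A+\xi-(\xi^2-2\beta W\xi+\beta^4)^{1/2},\qquad |\beta|\le1/4.
$$
Then $\widehat\mu_{MRM}$ is not bounded in probability. Thus (C6) cannot be deleted, although we do not claim that it is the weakest possible condition.

**Example 2.** Let $Y=\phi(V)$, where $\phi$ is smooth and nondecreasing, equal to zero on $[0,1/3]$ and to one on $[2/3,1]$. Take $m^1(X;\beta)=\beta+A$, $|\beta|\le1$, and $H=\lceil n^{7/8}\rceil$. The models are regular, but $n^{1/2}(\widehat\mu_{MRM}-\mu_0)\to\infty$ in probability. Thus the asymptotic normality asserted in Theorem 2 of CH fails as stated. We make no claim about normality for smaller $H$.

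## Appendix

### A: Regularity conditions

Let $\theta^*$ solve $E\psi(\theta)=0$, and let $\eta_p^*$ and $\eta_m^*$ be nonzero solutions of the population normal equations at $\theta^*$. These equations have the Gram matrices $E(U_pU_p^\top)$ and $E(RU_mU_m^\top)$.

We call the models *non-collinear* if each Gram matrix is finite, and is nonsingular once at most one correct model is retained in its class. CH use this implicitly when they identify $\eta^*$ with a coordinate vector.

Let $Z^*$ be (3.1) evaluated at these population values. Let $T$ be obtained from $Z^*$ as in Section 3, using population means and variances. Conditions (C1)–(C5) are those of CH.

**(C1).** Each model's estimating equation has a unique solution.

**(C2).** The sample mean of $\psi(\theta)$ converges to $E\psi(\theta)$ almost surely and uniformly, and $\theta^*$ is the only zero of the limit.

**(C3).** $E(Y^2)<\infty$.

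**(C4).** $H/n\to0$ and $H/\log n\to\infty$.

**(C5).** $Z^*$ has compact support, on which its density and $\pi=\Pr(R=1\mid Z^*)$ are continuous and bounded away from zero.

**(C6).** $\bar\Delta=o_p(H)$.

A sample may be degenerate, for instance by having no respondents. We therefore read (C1) as saying that an isolated root, in the sample or in a bootstrap sample, is the only root.

For Proposition 1, let $\chi(\theta)$ list the entries of
$$
U_p,\quad U_m,\quad U_pU_p^\top,\quad U_mU_m^\top,\quad RU_mU_m^\top,\quad RU_p,\quad RYU_m.
$$
We call the models *regular* if the following hold.

- On a ball around $\theta^*$, the functions $\psi$ and $\chi$ are continuously differentiable, and they and their derivatives are bounded by a variable $F\ge1$ with $E(F^2)<\infty$.
- The Jacobian $\Gamma=E\dot\psi(\theta^*)$ is nonsingular. This is the matrix that CH invert in their Theorem 2.

### B: Proof of Theorem 1

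We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the population, the models and $\lambda$. Throughout, $n$ is large.

**Balancing.** By (2.1) and (C2), a correct model equals the true function at $\theta^*$. The corresponding coordinate vector then solves the population normal equations of its class. By non-collinearity, every solution is supported on the correct models and has entries summing to one. Hence $m(X)$ or $p(X)$ is a coordinate of $Z^*$, and so is a function of $T$, because $0<\lambda<1$.

In the first case, $E(Y\mid X,R)=m(X)$ is a function of $T$. In the second, $\Pr(R=1\mid T,Y)=p(X)$ is a function of $T$. Either way,
$$
E(Y\mid T,R)=E(Y\mid T). \tag{B.1}
$$

**Reduction to one imputation.** By (C6), there are constants $t_n=o(H)$ with $\Pr(\bar\Delta>t_n)\to0$. On this exceptional event, replace all the scores by their population versions. This changes the estimator with probability tending to zero. By symmetry in $l$, it also ensures that $E\Delta^{(l)}\le t_n$.

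Fix $l$, write $\Delta=\Delta^{(l)}$, and put $h=\{H(t_n+\log n)\}^{1/2}$. Then
$$
E\Delta+\log n=o(h),\qquad h=o(H). \tag{B.2}
$$
Let $\bar Y$ be the mean of $Y_1,\ldots,Y_n$. It suffices to prove that $E|\widehat\mu^{(l)}-\bar Y|\to0$, with bounds that do not depend on $l$.

**A typical sample.** Hilbert's curve is a map $\gamma$ from $[0,1]$ onto a square that satisfies $|\gamma(s)-\gamma(t)|^2\lesssim|s-t|$ (Sagan (1994)). Take a square containing the support of $T$, and order the units by $\min\gamma^{-1}(T_i)$. Cut this list into consecutive blocks of between $q$ and $2q$ units, where $q=\lceil8H/\inf\pi\rceil$. The blocks occupy nonoverlapping parameter intervals, so the diameters $d_B$ of the sets $\{T_i:i\in B\}$ satisfy $\sum_Bd_B^2\lesssim1$.

Let $G$ be the event on which both of the following hold.

- (a) Every disc of radius $r\ge0$ contains at most $C(h+nr^2)$ of the $T_i$, and at most that many of the $T'_j$.
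- (b) At least $2H$ donors are drawn from every block.

For a suitable $C$, we have $\Pr(G^c)=o(1/n)$. To see this, recall Chernoff's bounds for a sum $\Sigma$ of independent indicators:
$$
\Pr(\Sigma\ge2x)\le e^{-x/3}\ \text{ if }E\Sigma\le x,\qquad
\Pr(\Sigma\le x/2)\le e^{-x/8}\ \text{ if }E\Sigma\ge x.
$$
We apply them first to the sample and then, conditionally, to the bootstrap draws.

For (a), take a grid of mesh $\delta=(h/n)^{1/2}$, and let $f_0$ bound the density of $T$. A given square contains at most $2f_0h$ of the $T_i$, and then at most $4f_0h$ of the $T'_j$, except with probability $O(e^{-ch})$ for some $c>0$. A disc of radius $r$ meets $O(1+r^2/\delta^2)$ squares.

For (b), condition on the $T_i$. A given block contains at least $4H$ respondents, who then receive at least $2H$ draws, except with probability $O(e^{-H/2})$. A union bound over the $O(n)$ squares and blocks, together with (B.2), proves the claim.

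**Counting.** Let $\rho_i=\max_{j\in N_i}|S_i-S'_j|$, and let $c_j=\#\{i:j\in N_i\}$. Define $N_i^*$, $\rho_i^*$ and $c_j^*$ in the same way from $T_i$ and $T'_j$, breaking ties by the index $j$. From now on, sums over $i$ run over $s_m$.

**Lemma 1.** *On $G$, for arbitrary points $S_i$ and $S'_j$ in the plane,*
$$
\sum_i\rho_i^2\lesssim H+\Delta, \tag{B.3}
$$
$$
\sum_jc_j^2\lesssim nH(H+\Delta), \tag{B.4}
$$
$$
\frac1{nH}\sum_i|N_i\triangle N_i^*|
\lesssim\left(\frac hH\right)^{1/2}+\left(\frac\Delta h\right)^{1/2}+\frac\Delta h. \tag{B.5}
$$
*In particular,* (B.3) *and* (B.4) *hold for the starred quantities with $\Delta=0$.*

*Proof.* Put $a_i=|S_i-T_i|$ and $b_j=|S'_j-T'_j|$.

For each block $B$, fix a set $B'$ of $2H$ donors drawn from it. For a recipient $i\in B$, at least $H$ members of $B'$ lie outside $N_i$. Therefore,
$$
H\rho_i^2\le\sum_{j\in B'}(a_i+d_B+b_j)^2
\lesssim Ha_i^2+Hd_B^2+\sum_{j\in B'}b_j^2.
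$$
Each block has $O(H)$ units and the sets $B'$ are disjoint, so summing over $i$ gives (B.3).

Next, let $Q_j=\sum_{i:j\in N_i}|T_i-S'_j|^2$. If $c_j>0$, at least half of the $c_j$ points $T_i$ in this sum lie within $(2Q_j/c_j)^{1/2}$ of $S'_j$. Hence (a) gives $c_j^2\lesssim hc_j+nQ_j$. This proves (B.4), because $\sum_jc_j\le nH$ and
$$
\sum_jQ_j\le H\sum_i(a_i+\rho_i)^2\lesssim H(H+\Delta).
$$

Finally, let $d_{ij}=|T_i-T'_j|$. The sets $N_i\setminus N_i^*$ and $N_i^*\setminus N_i$ have the same size, with $d_{ij}\ge\rho_i^*$ on the first and $d_{ij}\le\rho_i^*$ on the second. Moreover, $N_i$ minimizes the sum of the $|S_i-S'_j|$ among sets of $H$ donors. Thus
$$
\sum_{j\in N_i\triangle N_i^*}|d_{ij}-\rho_i^*|
=\sum_{j\in N_i}d_{ij}-\sum_{j\in N_i^*}d_{ij}
\le\sum_{j\in N_i}(a_i+b_j)+\sum_{j\in N_i^*}(a_i+b_j).
$$
By the Cauchy–Schwarz inequality and (B.4), the number of pairs with $j\in N_i\triangle N_i^*$ and $|d_{ij}-\rho_i^*|>\delta$ is therefore at most
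$$
\frac1\delta\Big\{2H\sum_ia_i+\sum_j(c_j+c_j^*)b_j\Big\}
\lesssim nH\left\{\left(1+\frac\Delta H\right)\frac\Delta h\right\}^{1/2}.
$$
For each remaining pair, $T'_j$ lies within $\delta$ of the circle with center $T_i$ and radius $\rho_i^*$. This annulus is covered by $O(1+\rho_i^*/\delta)$ discs of radius $2\delta$. By (a) and (B.3), the number of these pairs is
$$
\lesssim h\sum_i(1+\rho_i^*/\delta)\lesssim nh+n(hH)^{1/2}.
$$
Since $h\le H$, the two counts give (B.5). ∎

**Conclusion.** We have $|\widehat\mu^{(l)}-\bar Y|\le2\max_{k\le n}|Y_k|$. The event $G^c$ therefore contributes at most $2\{nE(Y^2)\Pr(G^c)\}^{1/2}=o(1)$ to the expectation. Write $E_G$ for the expectation restricted to $G$.

For a variable $y$ attached to the units, put
$$
D(y)=\frac1n\sum_i\Big(\frac1H\sum_{j\in N_i}y'_j-y_i\Big),
$$
and define $D^*(y)$ using $N_i^*$. On $G$, given everything except the draws in Step 3, the variable $\widehat\mu^{(l)}-\bar Y$ has mean $D(Y)$. Its variance is at most $(nH)^{-1}\sum_jY_j'^2$, which has expectation $E(Y^2)/H\to0$. It remains to show that $E_G|D(Y)|\to0$.

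Fix $\epsilon>0$. By (B.1) and (C3), we can write
$$
Y=g(T)+u+v,
$$
where $g$ is bounded and Lipschitz, $u$ is bounded with $E(u\mid T,R)=0$, and $E(v^2)\le\epsilon^2$. Indeed, choose $g(T)$ close to $E(Y\mid T)$ in $L^2$. Then obtain $u$ by truncating $Y-E(Y\mid T)$ at a high level and centering it given $(T,R)$. Now
$$
D(Y)=D(v)+(D-D^*)(g+u)+D^*(g)+D^*(u).
$$

1. By (B.4) and the Cauchy–Schwarz inequality, $E_G|D(v)|\lesssim(1+E\Delta/H)^{1/2}\epsilon\lesssim\epsilon$.

2. Since $g+u$ is bounded, (B.5) and (B.2) give $E_G|(D-D^*)(g+u)|\to0$.

3. By (B.3), $|D^*(g)|\le\mathrm{Lip}(g)\,n^{-1}\sum_i\rho_i^*=O\{(H/n)^{1/2}\}$ on $G$.

4. Condition on all the $(T_k,R_k)$ and on the bootstrap indices. This determines $G$ and the $N_i^*$, and leaves the $u_k$ independent, bounded and centered. By (a) with $r=0$, each unit is drawn $O(h)$ times, so $\sum_{j\in N_i^*}u'_j$ has variance $O(hH)$. Hence $E_G|D^*(u)|=O\{(h/H)^{1/2}+n^{-1/2}\}$.

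Thus $\limsup E_G|D(Y)|\lesssim\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎

### C: Proof of Proposition 1

Let $\zeta=(\psi(\theta^*),\chi(\theta^*)-E\chi(\theta^*))$, so that $E\zeta=0$ and $|\zeta|\lesssim F$. Bars denote sample means, and $\varepsilon=|\bar\zeta|$.

By dominated convergence, there is a closed ball $\mathcal B$ around $\theta^*$ such that $\omega=\sup_{\mathcal B}\|\dot\psi(\theta)-\dot\psi(\theta^*)\|$ satisfies $\|\Gamma^{-1}\|E\omega\le1/4$. By Chebyshev's inequality, outside an event of probability $O(1/n)$, the sample means of $\omega$, $\dot\psi(\theta^*)$, $F$ and $\zeta$ lie within a small fixed distance of their expectations.

The map $\theta\mapsto\theta-\Gamma^{-1}\bar\psi(\theta)$ is then a contraction of $\mathcal B$ with constant $1/2$. By (C1), its fixed point is $\widehat\theta$. Consequently,
$$
|\widehat\theta-\theta^*|\lesssim\varepsilon,\qquad
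|\bar\chi(\widehat\theta)-E\chi(\theta^*)|\lesssim\varepsilon. \tag{C.1}
$$

Consider either class of models, with population Gram matrix $M$. The normal equations and (C.1) give $|M(\widehat\eta-\eta^*)|\lesssim\varepsilon(1+|\widehat\eta|)$. So $\widehat\eta$ lies within $O\{\varepsilon(1+|\widehat\eta|)\}$ of some population solution $\tilde\eta$.

All such solutions are bounded away from zero and give the same $Z^*$. This is immediate if $M$ is nonsingular, and otherwise follows from the first paragraph of the balancing step. Since $\varepsilon$ is small, we obtain $|\widehat\eta-\tilde\eta|\lesssim\varepsilon|\tilde\eta|$, and hence $|w(\widehat\eta)-w(\tilde\eta)|\lesssim\varepsilon$.

It follows that $|Z_i-Z_i^*|\lesssim\varepsilon F_i$. By (C.1), the sample means and variances of the $Z_i$ are within $O(\varepsilon)$ of those of $Z^*$. Therefore,
$$
\sum_{i=1}^n|S_i-T_i|^2\lesssim|\bar\zeta|^2\sum_{i=1}^nF_i^2=O_p(1). \tag{C.2}
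$$

The unconditional variance of a bootstrap mean is at most twice that of the sample mean. The inequality in (C.2) thus holds for a bootstrap sample too, outside an event of probability $O(1/n)$. On that event the sum is $O(n)$, because the scores are standardized and $T$ is bounded. Its contribution therefore has bounded expectation.

Finally, condition on the original sample. Using symmetry and separating the first draw from the others, we get
$$
E\Big(|\bar\zeta'|^2\sum_jF_j'^2\;\Big|\;\text{sample}\Big)
\lesssim n^{-1}\overline{F^4}+\overline{F^2}\left(\overline{F^2}+n|\bar\zeta|^2\right)=O_p(1),
$$
since $\overline{F^4}\le n(\overline{F^2})^2$. The bound is the same for every $l$, so Markov's inequality gives $\bar\Delta=O_p(1)$. ∎

### D: Verification of the examples

In both examples, the propensity estimating function is bounded, smooth and strictly decreasing in $\alpha$. The fitted propensity score, once standardized, is the standardized value of $V$.

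**Example 1.** The outcome estimating function is $R(W\xi-2\beta^3)$, and $E(\xi^2)<\infty$. Thus $\beta^*=0$, $Z^*=(A,(1+V)/3)$, and (C1)–(C5) hold.

The quantity $2\widehat\beta^3$ is the respondent mean of $W\xi$. Apply the central limit theorem and its bootstrap version for means with finite variance (Bickel and Freedman (1981)). They show that $n^{1/2}(\widehat\beta^3,\widehat\beta'^3-\widehat\beta^3)$ converges to a pair of independent nondegenerate normal variables. Hence both estimators are $O_p(n^{-1/6})$, and the event
$$
|\widehat\beta|-|\widehat\beta'|>2n^{-1/6} \tag{D.1}
$$
has probability bounded away from zero.

Writing the radicand in $m^1$ as $(\xi-\beta W)^2-(\beta^2-\beta^4)$ shows that
$$
0\le m^1(X;\beta)-A-\beta W\le2\beta^2A^{2/5}. \tag{D.2}
$$
In both samples, the fitted outcomes therefore have mean $1/2+O_p(n^{-1/3})$ and variance $1/12+O_p(n^{-1/3})$.

Undo the bootstrap standardization on all the scores. Donor $j$ is then at $(m^1(X'_j;\widehat\beta'),V'_j)$. Uniformly in $i$, recipient $i$ is at
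$$
\left(A_i+\widehat\beta W_i+O_p(n^{-1/3}),\;V_i+O_p(n^{-1/2})\right).
$$
Up to a common factor, the distance is Euclidean with a weight $1+o_p(1)$ on the second coordinate.

Put $r=n^{-9/20}$. The following statements hold on (D.1), apart from an event of vanishing probability.

- There are $\gtrsim n^{5/6}$ recipients with $A_i\le n^{-1/6}$ and $\widehat\beta W_i<0$. Each has first coordinate $-|\widehat\beta'|-e_i$ for some $e_i>0$. By (D.2), its distance to any donor $j$ is at least $e_i+A'_j$.
- For each such recipient, at least $H$ donors satisfy $\widehat\beta'W'_j=-|\widehat\beta'|$, $A'_j\le r$ and $|V'_j-V_i|\le r$. This follows from Chernoff's bounds for $O(1/r)$ rectangles and both signs of $W$, since $nr^2=n^{1/10}$.
- These donors are within distance $e_i+3r$ of the recipient, by (D.2) and $\widehat\beta'^2r^{2/5}=o_p(r)$.

Every donor selected for these recipients thus has $A'_j\le3r$, and so $Y'_j\ge(3r)^{-2/5}$. All outcomes are nonnegative, and $n^{-1/6}r^{-2/5}=n^{1/75}$. Hence $\Pr(\widehat\mu^{(l)}\ge cn^{1/75})\ge c$ for some $c>0$ and all large $n$.

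With probability at least $c/2$, the proportion of such $l$ is at least $c/2$. In that case $\widehat\mu_{MRM}\ge c^2n^{1/75}/2$. ∎

**Example 2.** All variables are bounded, both estimating functions have strictly negative expected derivatives, and $Z^*$ is uniform on a rectangle. Conditions (C1)–(C5) and regularity follow.

Write $t=(x,v)$ and $t_i=(A_i,V_i)$, and let $\nu$ have density $p(v)=(1+v)/3$ on the unit square. Let $r(t)$ be the radius of the disc centered at $t$ with $\nu$-mass $H/n$. Then $r(t)\asymp(H/n)^{1/2}$ uniformly. Let $\bar\phi(t)$ be the $\nu$-average of $\phi$ over that disc, and put $\varepsilon=(\log n/n)^{1/2}$.

Over a class of sets of finite VC dimension, empirical frequencies are uniformly within $O(\varepsilon)$ of their probabilities, except with probability $O(1/n)$ (Vapnik and Chervonenkis (1971)). Apply this to the sample and then to the bootstrap sample, for the sets $\{(A,V)\in\mathcal D,R=1,Y>y\}$ with $\mathcal D$ a disc. The bootstrap means of $R1_{\mathcal D}$ and $RY1_{\mathcal D}$ are then uniformly within $O(\varepsilon)$ of $\nu(\mathcal D)$ and $\int_{\mathcal D}\phi\,d\nu$.

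By Hoeffding's inequality, with a probability of failure of the same order, all scores are within $O(\varepsilon)$ of their points $(A,V)$ after a fixed shift and rescaling. So $N_i$ lies between the donor sets of two discs centered at $t_i$ whose radii differ by $O(\varepsilon)$. Both discs must have $\nu$-mass $H/n+O(\varepsilon)$. The mean outcome in $N_i$ is therefore $\bar\phi(t_i)+O(n\varepsilon/H)$.

Since $Y$ is bounded, it follows that
$$
E|\widehat\mu_{MRM}-\mu_0-B_n|=O(n\varepsilon/H)=o(n^{-1/8}),
$$
where
$$
B_n=\frac nH\iint\{1-p(v)\}p(v')\{\phi(v')-\phi(v)\}\,1\{|t-t'|\le r(t)\}\,dt\,dt'.
$$
For large $n$, only $v,v'\in[1/4,3/4]$ contribute. In that range, $r(x,v)\ge r(x,v')$ when $v<v'$, because $p$ is increasing. Exchanging $v$ and $v'$ on the region $v>v'$ preserves $|t-t'|$, and gives
$$
B_n\ge\frac nH\iint_{v<v'}\{p(v')-p(v)\}\{\phi(v')-\phi(v)\}\,1\{|t-t'|\le r(x,v')\}\,dt\,dt'.
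$$
Restrict $v$ and $v'$ to an interval on which the derivative of $\phi$ is bounded away from zero. This yields $B_n\gtrsim(n/H)(H/n)^2\ge n^{-1/8}$, which proves the claim. ∎
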